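\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{property}{Property}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\sym}[2]{\langle #1:#2\rangle}
\DeclareMathOperator{\grad}{grad}
\allowdisplaybreaks

\title{Distributed Prescribed-Time Convex Optimization for Underactuated
Euler--Lagrange Systems:\\ Solvability and a Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
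This paper studies distributed prescribed-time convex optimization (DPTCO)
for underactuated, gravity-free, real-analytic Euler--Lagrange agents that
measure gradients only at their own positions. The objectives are strongly
convex with Lipschitz gradients, measurements are exact, and messages travel
without delay over a strongly connected graph. For $C^\infty$ objectives, we
prove that DPTCO with bounded torque is solvable from all initial states if
and only if the agents are controllable for all admissible inertial
parameters. These parameters may be unknown, and one actuator can be enough.
For finitely smooth objectives, the relevant quantity is an integer $d$,
computed at the optimum from symmetric products and Lie brackets of the input
fields. Gradients of H\"older order $\alpha>d/2$ suffice for controllable
agents. This exponent is sharp for generic controllable single-actuator agents
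with $n\ge3$ degrees of freedom and optima in an open dense set: if
$1\le\alpha<d/2$, every causal controller fails on some objective. Moreover,
Lipschitz gradients are insufficient for every single-actuator agent with
$n\ge3$. The controller follows a self-similar braking motion, extrapolates the
gradient to the point where this motion would stop, and moves that point while
braking.
\end{abstract}

\section{Introduction}

In distributed convex optimization, each agent of a network holds one term of
a sum of convex functions, and the agents must meet at the minimizer of the
sum. Teams of robots with this task are usually modelled as networked
Euler--Lagrange systems (NELSs). In \cite{zhang}, the problem is solved
asymptotically for NELSs that know their gradient functions. In
\cite{liu,qin}, an agent only measures the gradient at its current position, so
the search and the mechanics form a feedback loop. In \cite{zuo}, Zuo, Li and
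Zhu close this loop with the time-varying gains of \cite{song} and a small-gain
criterion. They drive uncertain gravity-free NELSs exactly to the optimum by a
given deadline with bounded torque, for strongly convex objectives with
Lipschitz gradients. This task is called distributed prescribed-time convex
optimization (DPTCO). Further prescribed-time results cover strict-feedback
agents with known gradient functions \cite{zuo2}, constraints and unbalanced
digraphs \cite{zgs}, and games \cite{mudrik}. Limits on the gains needed to
reach a known point by a deadline are studied in \cite{aal}.

The optimization schemes above rely on outputs that can follow any smooth
reference, which for a robot means one actuator per degree of freedom. The
precondition identified in \cite[Remark 3.1]{zuo} is much weaker: every
position must be an equilibrium. A gravity-free robot keeps this property when
motors are removed, so it is natural to ask which robots can solve DPTCO at
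all. Controllability of such robots is studied through symmetric products in
\cite{lm,bullo}. With one actuator and several degrees of freedom, small-time
local controllability fails \cite{lewis}. A known target may still be
approached by iterative steering, as done for a two-link arm in \cite{deluca}.
Symmetric products are also used for extremum and source seeking in
\cite{suttner,wang}, where the guarantees concern long-time behavior. DPTCO is
harder, because an unknown optimum is revealed through infinitely many
corrections. All of them must fit before the deadline with bounded torque,
although a small overshoot may only be repairable by a large maneuver.

We show that solvability is governed by controllability together with the
smoothness of the objectives. Throughout, the agents are analytic and
gravity-free, the objectives are strongly convex with Lipschitz gradients, and
measurements and messages are exact. There are three contributions.

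First, we design a controller for arbitrary controllable agents with unknown
inertial parameters. It solves DPTCO whenever the gradients have H\"older order
$\alpha>d/2$, where $d$ is the degree of underactuation at the optimum
(Theorem~\ref{thm:main}). Fully actuated agents have $d=1$. Local
controllability is not needed.

Second, we characterize solvability for $C^\infty$ objectives. It is equivalent
to controllability, and for periodic dynamics, such as those of arms with
revolute joints, to a rank condition on symmetric products
(Corollary~\ref{cor:iff}). For instance, the two-link arms simulated in
\cite{zuo} can still solve DPTCO for such objectives without their elbow
motors.

Third, we prove that extra smoothness is necessary. If one agent has a single
actuator and $n\ge3$ degrees of freedom, no causal controller solves DPTCO for
the objective class of \cite{zuo} (Theorem~\ref{thm:lower}). For generic
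controllable agents of this kind, in every dimension, and for optima in an open
dense set, the threshold is exactly $d/2$ (Corollary~\ref{cor:sharp}). The
endpoint $\alpha=d/2$ is left open. To our knowledge, this exchange between
actuators and derivatives of the objective has not been identified before.

Several tools are classical. Linearization along a suitably rich motion comes
from Coron's return method \cite{coron} and Sontag's generic loops
\cite{sontag}, and the expansions are of Chen--Fliess type \cite{fliess}. We
also use Richardson extrapolation, a search over design parameters in the
spirit of \cite{martensson}, and a resisting oracle as in \cite{ny}.

Section~\ref{sec:pre} formulates the problem, and Section~\ref{sec:design}
describes the algorithm. Section~\ref{sec:est} states the two estimates on
which it rests. Sections~\ref{sec:impl} and \ref{sec:lower} prove the positive
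and negative results. Section~\ref{sec:ex} gives examples, and
Section~\ref{sec:con} concludes. The technical lemmas are proved in the
appendices.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Notations}

The initial time is $0$ and the prescribed time is $T>0$. The Euclidean norm is
$\|\cdot\|$, and $\Ball(z,r)$ is the closed ball with center $z$ and radius
$r$. The Lie bracket is $[X,Z]=DZ\,X-DX\,Z$, and $X\psi$ is the derivative of a
function $\psi$ along $X$. Inputs are measurable and locally bounded. The
agents are the nodes $\mathcal V=\{1,\dots,N\}$ of a directed graph
$\mathcal G$.

\subsection{Problem Formulation}

Agent $i\in\mathcal V$ obeys
\begin{equation}\label{eq:EL}
M^i(q^i)\ddot q^i+C^i(q^i,\dot q^i)\dot q^i=B^i(q^i)\tau^i ,
\qquad q^i\in\R^n,\quad \tau^i\in\R^{m_i},
\end{equation}
where $M^i$ is the inertia matrix, $C^i\dot q^i$ is the Coriolis and
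centripetal term derived from $M^i$, and $m_i\ge1$ is the number of actuators.
The case $B^i=I_n$ is the one treated in \cite{zuo}. We require two properties.

\begin{property}\label{p:1}
$M^i$ and $B^i$ are real analytic, $M^i$ is uniformly positive definite, and
$B^i$ is bounded.
\end{property}

\begin{property}\label{p:2}
$M^i$ depends linearly on a finite-dimensional parameter
$\theta^i\in\Theta^i$. Agent $i$ knows $B^i$, $\Theta^i$ and this dependence,
but not $\theta^i$. Property~\ref{p:1} holds for each element of $\Theta^i$,
and the corresponding system is called a \emph{model} of agent $i$.
\end{property}

The agents seek the minimizer $z^*$ of $F=\sum_{i=1}^Nf^i$. Agent $i$ measures
$q^i$, $\dot q^i$ and $\nabla f^i(q^i)$ exactly, and has no other access to
$f^i$. The two properties and the next two assumptions are in force throughout.

\begin{assumption}\label{a:graph}
$\mathcal G$ is strongly connected. Each agent knows $N$ and its own index, and
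can send real vectors along its outgoing edges without delay or error.
\end{assumption}

\begin{assumption}\label{a:f}
Each $f^i$ is strongly convex and has a Lipschitz gradient.
\end{assumption}

By Assumption~\ref{a:graph}, $N-1$ rounds of forwarding deliver one vector from
each agent to all agents. We call this \emph{flooding}. It fits in any time
interval of positive length. We write $\mu$ and $L$ for the strong convexity
constant of $F$ and the Lipschitz constant of $\nabla F$. The agents need not
know them.

\begin{definition}
Let $\alpha\ge1$ and $k=\lceil\alpha\rceil-1$. The class $\mathcal F^\alpha$
consists of the functions satisfying Assumption~\ref{a:f} whose gradient is
$C^k$ with locally $(\alpha-k)$-H\"older derivatives of order $k$. We put
$\mathcal F^\infty=\bigcap_\alpha\mathcal F^\alpha$.
\end{definition}

Thus $\mathcal F^1$ is the class used in \cite{zuo}. As there, DPTCO is
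\emph{achieved} if, for all $i\in\mathcal V$,
\begin{equation}\label{eq:goal}
q^i(t)=z^*\ \text{ for all }t\ge T,\qquad
q^i,\ \dot q^i,\ \tau^i\in\mathcal L_\infty[0,\infty).
\end{equation}
The bounds may depend on the initial states, the parameters and the objectives.

\begin{remark}
Suppose that a known continuous gravity term $G^i(q^i)$ is added to
\eqref{eq:EL} and that $B^i$ has full column rank. Staying at an arbitrary
optimum requires $G^i(z)\in\operatorname{Im}B^i(z)$ for all $z$. Then $G^i$ can
be cancelled, which leads back to \eqref{eq:EL}.
\end{remark}

\subsection{Degree of Underactuation}

Fix one model and drop the index $i$. Its equation is
\begin{equation}\label{eq:model}
\ddot q=-\Gamma(q)(\dot q,\dot q)+\textstyle\sum_{a=1}^mY_a(q)\tau_a ,
\end{equation}
where $\Gamma(q)$ is symmetric and bilinear and the $Y_a$ are the columns of
$M^{-1}B$. In the state $\xi=(q,v)$, $v=\dot q$, the drift is
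$X_0=(v,-\Gamma(q)(v,v))$ and the input fields are $X_a=(0,Y_a(q))$. The
kinetic energy has derivative $\dot q^\top B\tau$, so solutions exist for all
times. We repeatedly use the symmetry
\begin{equation}\label{eq:scale}
\big(q(t),\tau(t)\big)\ \longmapsto\ \big(q(at+b),\,a^2\tau(at+b)\big),
\qquad a\ne0,
\end{equation}
which maps solutions to solutions and includes time reversal. The model is
\emph{controllable} if every state can be steered to every state in some finite
time.

The symmetric product of two vector fields on $\R^n$ is
$\sym XZ=DZ\,X+DX\,Z+2\Gamma(X,Z)$. Let $\mathcal S_k$ be the set of iterated
symmetric products with at most $k$ factors $Y_a$, including the $Y_a$
themselves. Let $\mathcal H_k$ consist of $\mathcal S_k$ and the iterated Lie
brackets of symmetric products that have at most $k$ factors $Y_a$ in total.
Put $\mathcal S=\bigcup_k\mathcal S_k$ and $\mathcal H=\bigcup_k\mathcal H_k$.

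By \cite{lm}, the Lie algebra generated by $X_0,\dots,X_m$ evaluates at $(q,0)$
to $\operatorname{span}\mathcal H(q)\times\operatorname{span}\mathcal S(q)$.
For a controllable analytic system this Lie algebra has full rank at every
state \cite{sj}. Hence every controllable model satisfies
\begin{equation}\label{eq:rank}
\operatorname{span}\mathcal S(q)=\R^n\qquad\text{for all }q\in\R^n .
\end{equation}

\begin{definition}
For a model satisfying \eqref{eq:rank}, the \emph{degree of underactuation} at
$q$ is
\[
d(q)=\min\{k:\operatorname{span}\mathcal H_k(q)=\R^n\},
\]
and $d_0=\min_qd(q)$. A point is \emph{regular} if all the families
$\mathcal S_k$ and $\mathcal H_k$ attain their maximal ranks there.
\end{definition}

By analyticity the regular points form an open dense set, and $d(q)=d_0$ on it.

\section{DPTCO Algorithm Design and Time-Scale Transformations}
\label{sec:design}

In this section all models are assumed controllable. Large maneuvers are
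provided by the following lemma. It gives no uniform torque bound, so we can
use it only finitely often.

\begin{lemma}\label{lem:transfer}
A controllable model can be steered from any state to any state in any given
positive time.
\end{lemma}

The final approach uses a self-similar input. For $u:[0,1]\to\R^m$, put
$u_0=1$ and define, for words $w$ in the letters $0,\dots,m$,
\[
I_\emptyset[u]=1,\qquad I_{aw}[u](s)=\int_0^su_a(s')\,I_w[u](s')\,ds' .
\]

\begin{lemma}\label{lem:profile}
For all integers $m,K\ge1$ and all $\lambda\in(0,1)$, there is a bounded input
$u$, piecewise constant on $(\lambda,1]$, such that
\begin{itemize}
\item[\rm(P1)] $u(\lambda s)=u(s)$ for $s\in(0,1]$;
\item[\rm(P2)] $\int_0^1(1-s)u(s)\,ds=0$;
\item[\rm(P3)] the functions $I_w[u]$, for $w$ of length at most $2K$, are
linearly independent on $[\lambda,1]$.
\end{itemize}
\end{lemma}

We call $u$ a $(K,\lambda)$-\emph{profile}. It does not depend on the model.
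Let
\[
E(z,u)=\big(Q(z,u),V(z,u)\big)
\]
be the state of \eqref{eq:model} at time $1$, starting from $(z,0)$ under the
input $u$. Given a landing time $t_*$, a duration $h$ and an amplitude
$\rho>0$, define for $k\ge0$
\begin{equation}\label{eq:grid}
t_k=t_*-h\lambda^k,\qquad \rho_k=\rho\lambda^{2k},\qquad
\xi_k(z)=\Big(Q(z,\rho_ku),\,-\frac{V(z,\rho_ku)}{h\lambda^k}\Big).
\end{equation}
On $[t_k,t_{k+1})$ we apply the torque
\begin{equation}\label{eq:torque}
\tau(t)=\frac{\rho}{h^2}\,(u+\delta)\Big(\frac{t_*-t}{h\lambda^k}\Big).
\end{equation}
Here $\delta$ is a \emph{correction}, that is, an input on $[0,1]$ that
vanishes on $[0,\lambda]$ and has $\|\delta\|_\infty\le1$. The torque
\eqref{eq:torque} is bounded uniformly in $k$.

\begin{proposition}\label{prop:step}
If
\begin{equation}\label{eq:match}
E\big(z',\rho_k(u+\delta)\big)=E(z,\rho_ku),
\end{equation}
then \eqref{eq:torque} takes $\xi_k(z)$ at time $t_k$ to $\xi_{k+1}(z')$ at
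time $t_{k+1}$. In particular, $\delta=0$ takes $\xi_k(z)$ to $\xi_{k+1}(z)$.
\end{proposition}

\begin{proof}
Let $\bar q$ be the solution from $(z',0)$ with input $\rho_k(u+\delta)$. By
\eqref{eq:scale}, $q(t)=\bar q((t_*-t)/(h\lambda^k))$ is a solution with the
torque \eqref{eq:torque}. By \eqref{eq:match}, its state at $t_k$ is
$\xi_k(z)$. By \eqref{eq:scale} and (P1), $s\mapsto\bar q(\lambda s)$ is the
solution on $[0,1]$ from $(z',0)$ with input $\rho_{k+1}u$. Hence
$(\bar q(\lambda),\lambda\bar q'(\lambda))=E(z',\rho_{k+1}u)$, so the state at
$t_{k+1}$ is $\xi_{k+1}(z')$.
\end{proof}

Uniformly for bounded $z$, we have
$\xi_k(z)=(z+O(\lambda^{2k}),O(\lambda^k))$. An agent at $\xi_k(z)$ is
therefore on a braking motion that stops at $z$ at time $t_*$, and a correction
moves the stopping point.

An \emph{attempt} has design parameters $\pi=(K,\eta,\lambda,\rho,J)$ common to
all agents. Put $p=K+1$, and let $b_0,\dots,b_{p-1}$ solve the Vandermonde
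system
\begin{equation}\label{eq:weights}
\textstyle\sum_{l=0}^{p-1}b_l=1,\qquad
\sum_{l=0}^{p-1}b_l\lambda^{2lj}=0\quad(j=1,\dots,p-1).
\end{equation}
Each agent uses its current model and a $(K,\lambda)$-profile with $m_i$
components. The attempt has four stages of equal duration $h$, and $t_*$ is the
end of the third.

\begin{itemize}
\item[\textbf{S1}] \emph{Coarse search.} Start with $z=0$ and repeat $J$ times:
move to $(z,0)$ by Lemma~\ref{lem:transfer}, flood the measured gradients while
applying zero torque, and subtract $\eta$ times their sum from $z$. Call the
result $z_0$.

\item[\textbf{S2}] \emph{Approach.} Each agent moves to its own state
$\xi_0(z_0)$ by Lemma~\ref{lem:transfer}.

\item[\textbf{S3}] \emph{Landing.} For $j=0,1,\dots$ put $k=j(p+1)$. On
$[t_k,t_{k+p})$ apply \eqref{eq:torque} with $\delta=0$. Agent $i$ forms the
prediction
\begin{equation}\label{eq:pred}
g^i_j=\textstyle\sum_{l=0}^{p-1}b_l\,\nabla f^i\big(q^i(t_{k+l})\big)
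\end{equation}
and floods it before $t_{k+p}$. All agents compute
\begin{equation}\label{eq:update}
z_{j+1}=\Pi\big(z_j-\eta\textstyle\sum_{i=1}^Ng^i_j\big),
\end{equation}
where $\Pi$ is the projection onto $\Ball(z_0,1)$. On $[t_{k+p},t_{k+p+1})$
each agent uses a correction that satisfies \eqref{eq:match} with
$(z,z',\rho_k)$ replaced by $(z_j,z_{j+1},\rho_{k+p})$. If there is none, it
uses $\delta=0$.

\item[\textbf{S4}] \emph{Test.} Apply zero torque, and flood the states and
gradients measured at $t_*$. The attempt \emph{succeeds} if all agents were at
rest at one point and the gradients sum to zero.
\end{itemize}

Fix a sequence of tuples $\pi$ in which every tuple with positive integers
$K,J$, positive rationals $\eta,\rho$ and rational $\lambda\in(0,1)$ occurs
infinitely often. The \emph{DPTCO controller} runs attempt $\iota=0,1,\dots$ on
$[T-2^{-\iota}T,\,T-2^{-\iota-1}T]$ with the corresponding tuple. After a
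success it applies zero torque forever.

Each agent starts with an arbitrary model. After a failure, it keeps its model
if its entire recorded motion and torque satisfy the equation of that model.
Otherwise it selects a model for which they do. The true model is always such a
choice.

\begin{remark}
The samples in S3 accumulate at $t_*$, which plays the role of the unbounded
gain in \cite{zuo}. Unlike the controller of \cite{zuo}, ours has discontinuous
torque and transmits gradient data as well as positions. Its purpose is to
decide solvability. We make no claim about computational cost or robustness to
noise.
\end{remark}

\section{Retargeting Radius and Prediction Error}\label{sec:est}

The first estimate says how far one correction can move the stopping point.

\begin{lemma}\label{lem:retarget}
Let $d\le K$, let $\Omega$ be a closed ball on which both $\mathcal S_K$ and
$\mathcal H_d$ span $\R^n$, and let $u$ be a $(K,\lambda)$-profile. There are
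$\bar\rho\in(0,1]$ and $c_0>0$ such that the following hold for
$0<\rho\le\bar\rho$ and $z,z'\in\Omega$.
\begin{itemize}
\item[\rm(a)] If $\|z'-z\|\le c_0\rho^d$, some correction $\delta$ satisfies
$E(z',\rho(u+\delta))=E(z,\rho u)$.
\item[\rm(b)] The set of states reachable from $(z,0)$ at time $1$ has nonempty
interior.
\end{itemize}
\end{lemma}

The second estimate says how well the gradient at the stopping point is known
before the agent gets there.

\begin{lemma}\label{lem:predict}
Let $\Omega$ be a closed ball, $u$ a $(K,\lambda)$-profile,
$f\in\mathcal F^\alpha$ with $\alpha$ finite, and $\beta=\min\{p,2\alpha\}$.
There is $c>0$ such that, for $z\in\Omega$ and $0<\rho\le1$,
\[
\Big\|\sum_{l=0}^{p-1}b_l\nabla f\big(Q(z,\lambda^{2l}\rho u)\big)
-\nabla f(z)\Big\|\le c\rho^\beta .
\]
\end{lemma}

\begin{remark}
At amplitude $\rho$, the agents must correct errors of order $\rho^{2\alpha}$
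when $p$ is large, and they can correct errors of order $\rho^d$. The ratio
$\rho^{2\alpha-d}$ tends to zero exactly when $\alpha>d/2$. The factor $2$
comes from (P2): the braking motion has size $\rho$, but it returns within
$O(\rho^2)$ of its stopping point at each sampling time.
\end{remark}

\section{DPTCO Implementation}\label{sec:impl}

\subsection{Convergence of One Attempt}

Fix a controllable model for each agent and let $d$ be the largest of their
degrees at $z^*$. Suppose that all $f^i\in\mathcal F^\alpha$ with
$d/2<\alpha<\infty$. The design criteria below can be met in the order listed.

\medskip\noindent
$\mathbf{DC}_1$: $\mathcal S_K(z^*)$ spans $\R^n$ for every agent.

\smallskip\noindent
$\mathbf{DC}_2$: $\eta\le1/L$.

\smallskip\noindent
$\mathbf{DC}_3$: $\lambda^{2p(p+1)}\ge1-\eta\mu/2$.

\medskip
By $\mathbf{DC}_1$ we have $d\le K$, so $\beta=\min\{p,2\alpha\}>d$. Choose
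$\Omega=\Ball(z^*,R)$, $0<R\le1$, on which $\mathcal S_K$ and $\mathcal H_d$
span for every agent. Let $\bar\rho$ and $c_0$ be the smallest of the agents'
constants in Lemma~\ref{lem:retarget}. Let $c_1$ be the sum of their constants
in Lemma~\ref{lem:predict}, and put $c_2=2c_1/\mu$.

\medskip\noindent
$\mathbf{DC}_4$: $\rho\le\bar\rho$, $\ c_2\rho^\beta\le R$,
$\ 2c_2\rho^{\beta-d}\le c_0\lambda^{2pd}$, and
$(1-\eta\mu)^J\|z^*\|\le c_2\rho^\beta$.

\begin{lemma}\label{lem:attempt}
If the agents move according to these models and $\pi$ satisfies
$\mathbf{DC}_1$--$\mathbf{DC}_4$, the attempt succeeds, whatever its duration
and initial states.
\end{lemma}

\begin{proof}
By $\mathbf{DC}_2$, the map $z\mapsto z-\eta\nabla F(z)$ is
$(1-\eta\mu)$-Lipschitz, and it fixes $z^*$. Put $r_j=\rho_{j(p+1)}$. We prove
by induction that
\begin{equation}\label{eq:ind}
\|z_j-z^*\|\le c_2r_j^\beta
\end{equation}
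and that each agent is at $\xi_k(z_j)$ at time $t_k$, where $k=j(p+1)$. For
$j=0$ this follows from S1, S2 and $\mathbf{DC}_4$.

Assume it for $j$, so that $z_j\in\Omega$. By Proposition~\ref{prop:step}, the
positions in \eqref{eq:pred} are $Q(z_j,\lambda^{2l}r_ju)$.
Lemma~\ref{lem:predict} gives $\|\sum_ig^i_j-\nabla F(z_j)\|\le c_1r_j^\beta$.
Since $z^*\in\Ball(z_0,1)$, the projection does not increase the distance to
$z^*$. Therefore
\[
\|z_{j+1}-z^*\|\le(1-\eta\mu)c_2r_j^\beta+\eta c_1r_j^\beta
=(1-\eta\mu/2)c_2r_j^\beta\le c_2r_{j+1}^\beta ,
\]
where the last step uses $\mathbf{DC}_3$ and $\beta\le p$. Thus
$z_{j+1}\in\Omega$, and by $\mathbf{DC}_4$,
\[
\|z_{j+1}-z_j\|\le2c_2r_j^\beta\le c_0(\lambda^{2p}r_j)^d=c_0\rho_{k+p}^d .
\]
By Lemma~\ref{lem:retarget}, every agent finds its correction, and
Proposition~\ref{prop:step} completes the induction. The torque is bounded, so
the states are continuous at $t_*$. By \eqref{eq:ind} they all equal $(z^*,0)$
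there.
\end{proof}

\subsection{Solvability of DPTCO}

\begin{theorem}\label{thm:main}
Under Properties~\ref{p:1}--\ref{p:2} and
Assumptions~\ref{a:graph}--\ref{a:f}, suppose that every model of every agent
is controllable. Let $f^1,\dots,f^N\in\mathcal F^\alpha$,
$1\le\alpha\le\infty$, and suppose that
\[
\alpha>d(z^*)/2\qquad\text{for every model of every agent.}
\]
Then the DPTCO controller achieves \eqref{eq:goal} for every $T>0$, all initial
states and all $\theta^i\in\Theta^i$. The controller does not depend on
$\alpha$, $\mu$, $L$ or the H\"older constants.
\end{theorem}

\begin{proof}
Suppose that every attempt fails. Equation \eqref{eq:EL} is affine in
$\theta^i$. Hence the parameter vectors that fit the record of agent $i$ up to
a given time form a nonempty affine subspace, which shrinks with time. A
discarded model belonged to this subspace when it was selected and no longer
does. So the dimension drops at each replacement, and there are finitely many
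replacements.

From some attempt on, all models are therefore fixed and fit the records. By
uniqueness of solutions, the agents then move exactly as these models predict.
If $\alpha=\infty$, replace it by a finite number larger than half their
degrees at $z^*$. Some tuple in the sequence satisfies
$\mathbf{DC}_1$--$\mathbf{DC}_4$ for these models, and it occurs infinitely
often. Lemma~\ref{lem:attempt} now gives a success, a contradiction.

Thus some attempt succeeds. At its landing time $t_*<T$, all agents rest at a
point where $\nabla F=0$, which is $z^*$. They stay there under zero torque.
Only finitely many attempts were made. Each contains finitely many transfers
with bounded torque and one landing with the bounded torque \eqref{eq:torque}.
Hence $\tau^i$ is bounded, and so are $q^i$ and $\dot q^i$.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix $T>0$. The following are equivalent.
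\begin{itemize}
\item[\rm(i)] Some controller achieves \eqref{eq:goal} for all initial states,
all $\theta^i\in\Theta^i$ and all $f^i\in\mathcal F^\infty$.
\item[\rm(ii)] Every model of every agent is controllable.
\end{itemize}
If all $M^i$ and $B^i$ are $2\pi$-periodic in each coordinate, these are also
equivalent to
\begin{itemize}
\item[\rm(iii)] Every model of every agent satisfies \eqref{eq:rank}.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (ii) implies (i). If (i) holds, the
objectives $f^i(y)=\|y-z\|^2$ show that every state can be steered to $(z,0)$.
By time reversal, $(z,0)$ can be steered to every state, which gives (ii). We
have already seen that (ii) implies (iii).

Now let a periodic model satisfy \eqref{eq:rank}. The Lie algebra generated by
$X_0,\dots,X_m$ has full rank at, and hence near, every rest state. The map
$(q,v)\mapsto(q,av)$, $a>0$, sends each of these fields to a constant multiple
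of itself, so the rank is full everywhere. View the model on the tangent bundle
of the torus. Its drift preserves the Liouville volume and has compact
invariant energy sublevel sets, so every point is nonwandering. A
control-affine system on a connected manifold with such a drift and full Lie
rank is controllable \cite{lian}.

It remains to pass from the torus to $\R^n$. Every state can be brought to
rest, and by reversal every state can be reached from rest. Reachability among
rest states is an equivalence relation, again by reversal. By
Lemma~\ref{lem:retarget}(b), an open set is reachable from $(z,0)$. Some input
steers one of its points to $(z+2\pi\mathbf k,0)$ with
$\mathbf k\in\mathbb Z^n$, and maps the open set onto a neighborhood of this
state. By periodicity, all rest states near $(z,0)$ are reachable from
$(z-2\pi\mathbf k,0)$, so they are equivalent to one another. The classes are
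therefore open. Since $\R^n$ is connected, there is only one.
\end{proof}

\section{Necessary Smoothness for a Single Actuator}\label{sec:lower}

We call a controller \emph{causal} if it assigns one trajectory to each choice
of objectives, and if this trajectory on $[0,t]$ is unchanged when each $f^i$
is modified outside a neighborhood of $q^i([0,t])$. This allows centralized
controllers with known parameters and unlimited memory.

Consider a controllable model with $m=1$ and $n\ge3$, and write $Y=Y_1$. Since
$\mathcal H_2$ has rank at most two, $d_0\ge3$. The agent can first reach the
optimum with nonzero velocity or at rest. We treat the two cases separately.

\begin{definition}
A number $\nu$ is a \emph{passing order} of the model if one can assign a unit
vector $\ell(\xi)$ to each state so that the following holds. For each
trajectory with bounded input on a compact interval, there is $c$ such that
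\begin{equation}\label{eq:pass}
\big|\ell(\xi(t))^\top\big(q(t')-q(t)\big)\big|\le c\,(t'-t)^\nu
\qquad\text{for all }t\le t'.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:pass}
The number $\lfloor\log_2n\rfloor+1$ is a passing order of every
single-actuator model.
\end{lemma}

Near a regular point, choose a frame $H_1,\dots,H_n$ with
$H_j\in\mathcal H_{\kappa_j}$ and $\kappa_1\le\dots\le\kappa_n=d_0$, such that
$\{H_j:\kappa_j\le k\}$ is a basis of $\operatorname{span}\mathcal H_k$ for
each $k$. Let $\Delta(y,y')$ be the infimum of the numbers $\epsilon$ for which
$y$ and $y'$ are joined in unit time by a path with velocity
$\sum_ja_j(s)H_j$ and $|a_j(s)|\le\epsilon^{\kappa_j}$. This is a metric.

Each $[H_i,H_j]$ is a smooth combination of the $H_l$ with
$\kappa_l\le\kappa_i+\kappa_j$, so the ball--box theorem of \cite{nsw} applies.
It states that $\Delta(y,\exp(\sum_ja_jH_j)y)$ is comparable to
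$\max_j|a_j|^{1/\kappa_j}$ for small constant vectors $a$, locally uniformly in
$y$. Hence there are a neighborhood $W$ of the regular point and $c_3,c_4>0$
such that, for $y,y'\in W$ and small $\epsilon>0$,
\begin{equation}\label{eq:bb}
\Delta(y,y')\le c_3\|y-y'\|^{1/d_0},\qquad
\max_{y''\in\Ball(y,\epsilon)}\Delta(y,y'')\ge2c_4\epsilon^{1/d_0}.
\end{equation}
We take $W$ to consist of regular points. The next lemma shows that arrival at
rest is confined to a thin cusp.

\begin{lemma}\label{lem:cusp}
Let a trajectory with bounded input be in the state $(z,0)$, $z\in W$, at time
$\bar t>0$. There is $c$ such that, for all $t<\bar t$ close to $\bar t$ with
$r=\|q(t)-z\|>0$,
\[
\Delta\big(q(t),z\big)\le c\sqrt{r\log(1/r)} .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $n\ge3$. Suppose that the true model of agent $1$ is controllable, has one
actuator, and has a passing order $\nu$. Let
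\[
1\le\alpha<\min\{d_0/2,\ \nu\}.
\]
Fix $T$, the initial states and a nonempty open set $O\subset\R^n$. For every
causal controller there are objectives $f^i\in\mathcal F^\alpha$, with
$z^*\in O$ and $\frac12I\le\nabla^2f^i\le\frac32I$, for which \eqref{eq:goal}
fails. In particular, the conclusion always holds for $1\le\alpha<3/2$.
\end{theorem}

\begin{proof}
Suppose that a causal controller succeeds for all such objectives, and write
$q=q^1$. Choose $\gamma$ with $\alpha<\gamma<\min\{d_0/2,\nu\}$, a regular
point $z_0\in O$ different from $q(0)$, and a small $r_0>0$ such that
$\Ball(z_0,r_0)$ lies in $O\cap W$ and omits $q(0)$. Put $r_{k+1}=r_k^2$.

\emph{The objectives.} We will choose points with
$\|z_{k+1}-z_k\|\le r_k^\gamma$. Let $\chi$ be smooth, equal to $1$ on
$\Ball(0,1/2)$ and supported in $\Ball(0,1)$. Put
$f^i(y)=\frac12\|y-z_0\|^2$ for $i\ge2$, and
\[
\varphi_k(y)=-N\chi\Big(\frac{y-z_k}{r_k}\Big)(z_{k+1}-z_k)^\top(y-z_k),
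\qquad
f^1_k(y)=\tfrac12\|y-z_0\|^2+\sum_{l<k}\varphi_l(y).
\]
The derivatives of order $j$ of $\nabla\varphi_k$ are $O(r_k^{\gamma-j})$, so
its H\"older norm of order $\alpha$ is $O(r_k^{\gamma-\alpha})$. For small
$r_0$, all $f^1_k$ and their limit $f^1$ therefore lie in $\mathcal F^\alpha$
and satisfy the Hessian bounds.

For small $r_0$ we also have $\Ball(z_{k+1},r_{k+1})\subset\Ball(z_k,r_k/2)$.
With $f^1_k$, the sum of the gradients is thus $N(y-z_k)$ on $\Ball(z_k,r_k)$,
and the optimum is $z_k$. With $f^1$, the optimum is $z^*=\lim z_k$, and
\begin{equation}\label{eq:tail}
\|z^*-z_{k+1}\|\le2r_k^{2\gamma}.
\end{equation}

\emph{The choice of $z_{k+1}$.} Run the controller with $f^1_k$. Since it
succeeds, agent $1$ enters $\Ball(z_k,r_k)$ at a first time $s_k\le T$. Let
$(y_k,v_k)$ be its state then, and put $\ell_k=\ell(y_k,v_k)$. For even $k$,
choose $z_{k+1}=z_k\pm r_k^\gamma\ell_k$ with the sign for which
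\begin{equation}\label{eq:even}
|\ell_k^\top(z_{k+1}-y_k)|\ge r_k^\gamma .
\end{equation}
For odd $k$, use \eqref{eq:bb} and the triangle inequality to choose
$z_{k+1}\in\Ball(z_k,r_k^\gamma)$ with
\begin{equation}\label{eq:odd}
\Delta(y_k,z_{k+1})\ge c_4r_k^{\gamma/d_0}.
\end{equation}

\emph{The contradiction.} Now run the controller with $f^1$. By assumption the
torque is bounded. Since $f^1=f^1_k$ outside $\Ball(z_k,r_k)$, causality and
continuity show that this run also first enters that ball at time $s_k$, in the
state $(y_k,v_k)$. Hence $s_k$ increases to some $\bar t\le T$, with
$q(\bar t)=z^*$ and $r_k/2\le\|y_k-z^*\|\le2r_k$.

If $\dot q(\bar t)\ne0$, then $\bar t-s_k=O(r_k)$. By \eqref{eq:pass} and
\eqref{eq:tail},
\[
|\ell_k^\top(z_{k+1}-y_k)|=O(r_k^\nu+r_k^{2\gamma})=o(r_k^\gamma),
\]
which contradicts \eqref{eq:even} for large even $k$. If $\dot q(\bar t)=0$,
then Lemma~\ref{lem:cusp}, \eqref{eq:bb} and \eqref{eq:tail} give
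\[
\Delta(y_k,z_{k+1})=O\Big(\sqrt{r_k\log(1/r_k)}+r_k^{2\gamma/d_0}\Big)
=o\big(r_k^{\gamma/d_0}\big),
\]
because $\gamma/d_0<1/2$. This contradicts \eqref{eq:odd} for large odd $k$.

The last assertion follows from $d_0\ge3$ and Lemma~\ref{lem:pass}.
\end{proof}

The next lemma shows that the passing order is generically not the limiting
term.

\begin{lemma}\label{lem:generic}
For each $n\ge3$ there is a nonzero polynomial in finitely many Taylor
coefficients of $(M,B)$ at the origin with the following property. Every
controllable single-actuator model at which it does not vanish satisfies
\begin{equation}\label{eq:generic}
d_0\le2\lfloor\log_2n\rfloor+2 .
\end{equation}
\end{lemma}

We call a model \emph{generic} if this polynomial does not vanish at it.
Theorems~\ref{thm:main} and \ref{thm:lower} and Lemmas~\ref{lem:pass} and
\ref{lem:generic} now give the threshold.

\begin{corollary}\label{cor:sharp}
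Let $n\ge3$, and let all agents have the same known controllable
single-actuator model. Suppose that it has a passing order $\nu\ge d_0/2$, as
every generic model does. For objectives in $\mathcal F^\alpha$ whose optimum
is a regular point, DPTCO is solvable by a causal controller if $\alpha>d_0/2$,
and is not if $1\le\alpha<d_0/2$.
\end{corollary}

\section{Examples}\label{sec:ex}

\begin{example}[Two-link arms with one motor]
The arms simulated in \cite{zuo} have
\[
M(q)=\begin{bmatrix}\theta_1+2\theta_2\cos q_2&\theta_3+\theta_2\cos q_2\\
\theta_3+\theta_2\cos q_2&\theta_3\end{bmatrix},\qquad
\det M=\theta_1\theta_3-\theta_3^2-\theta_2^2\cos^2q_2 .
\]
Let $\Theta$ be defined by $0<\theta_2<\theta_3$ and
$\theta_1\theta_3>\theta_2^2+\theta_3^2$. It contains the true values used
there. Write $\grad a=M^{-1}\nabla a$. Symmetry of the Riemannian Hessian gives
$\sym{\grad a}{\grad b}=\grad(\nabla a^\top M^{-1}\nabla b)$.

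With only the shoulder motor, $Y=\grad q_1$ and $\sym YY=\grad\phi$, where
$\phi(q_2)=\theta_3/\det M$. The zeros of $\phi'$ are those of $\sin2q_2$, and
they are simple. Away from them $d(q)=2$. The second component of $Y$ is
$\psi(q_2)=-(\theta_3+\theta_2\cos q_2)/\det M\ne0$. At a zero of $\phi'$ we
get $\sym Y{\sym YY}=\psi\phi''\grad q_2\neq0$, so $d(q)=3$. Thus
\eqref{eq:rank} holds. By Corollary~\ref{cor:iff} and Theorem~\ref{thm:main},
these arms solve DPTCO with unknown $\theta$ for all $C^3$ objectives
satisfying Assumption~\ref{a:f}.

With only the elbow motor, every symmetric product is the gradient of a
function of $q_2$. Then \eqref{eq:rank} fails, and DPTCO is not solvable even
in $\mathcal F^\infty$.
\end{example}

\begin{example}[Arbitrarily high thresholds]
Let $n\ge3$ and $M=I_n$. Let $B=Y(q_1)$ consist of the first $n$ entries of
\[
(1,\ \cos q_1,\ \sin q_1,\ \cos2q_1,\ \sin2q_1,\ \dots).
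\]
This is a point mass with one thruster whose direction depends on $q_1$. Each
symmetric product or bracket with $k$ factors is a constant multiple of the
derivative $Y^{(k-1)}$, and $\sym Y{Y^{(j)}}$ is a positive multiple of
$Y^{(j+1)}$. The entries of $Y$ are linearly independent analytic functions. So
the derivatives of $Y$ span $\R^n$ everywhere, and their Wronskian is not
identically zero. Hence the model is controllable and $d_0=n$.

Choose $\ell(q,v)$ orthogonal to the $n-1$ vectors
$v,Y(q_1),\dots,Y^{(n-3)}(q_1)$. Then
$\ell(\xi(t))^\top\ddot q(t+s)=O(s^{n-2})$, so $n$ is a passing order. By
Corollary~\ref{cor:sharp}, the threshold is $n/2$. For $n=3$, H\"older
continuous Hessians with an exponent above $1/2$ suffice, and an exponent below
$1/2$ does not.

Small perturbations of $(M,B)$ by trigonometric polynomials of a fixed degree
preserve \eqref{eq:rank}, by compactness of the torus. For a large degree,
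their finite jets at the origin fill an open set. So generic controllable
models exist for every $n\ge3$.
\end{example}

\section{Conclusion}\label{sec:con}

For analytic gravity-free NELSs with exact measurements and messages,
controllability is necessary and sufficient for DPTCO in $\mathcal F^\infty$.
For controllable agents, gradients of H\"older order above half the degree of
underactuation already suffice. This exponent is sharp at regular optima of
generic controllable single-actuator agents with $n\ge3$. The endpoint
$\alpha=d_0/2$ remains open, as does the exact threshold for agents with
several actuators and for single-actuator agents outside
Corollary~\ref{cor:sharp}. It would also be useful to obtain the positive
result when only positions are exchanged.

\appendix

\section{Proof of Lemma~\ref{lem:profile}}

Let $I^b_w$ denote the iterated integrals started at time $b$, for words of
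length at most $2K$. For $b\le b'\le s$, induction on the length gives Chen's
identity
\[
I^b_w(s)=\sum_{w=w'w''}I^{b'}_{w'}(s)\,I^b_{w''}(b').
\]
So for $s\ge b'$, the families $(I^b_w)$ and $(I^{b'}_w)$ are related by a
constant unitriangular matrix, which depends only on the input before $b'$.

Suppose that $\sum_wc_wI^b_w$ vanishes on a nondegenerate interval $[b,b']$ for
every piecewise constant input. We claim that all $c_w$ are zero. At $s=b$ we
get $c_\emptyset=0$. The right derivative at $s\in[b,b')$ is
\[
\sum_{a=0}^mu_a(s+)\sum_wc_{aw}I^b_w(s)=0 .
\]
The values $u_1(s+),\dots,u_m(s+)$ can be chosen freely without changing the
inner sums. Hence each inner sum vanishes for every such input, and the claim
follows by induction on the maximal length.

Now construct $u$ on successive short subintervals of
$(\lambda,(1+\lambda)/2)$. If a nontrivial linear relation among the
$I^\lambda_w$ holds on the part constructed so far, the claim and Chen's
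identity give a continuation that violates it. The space of relations then
loses a dimension, so it is trivial after finitely many steps. On the rest of
$(\lambda,1]$, use two constant pieces to arrange
$\int_\lambda^1u\,ds=\int_\lambda^1su\,ds=0$.

Extend $u$ by (P1). Both moments then vanish on each interval
$(\lambda^{k+1},\lambda^k]$, which gives (P2). Chen's identity transfers the
independence of the $I^\lambda_w$ to the $I^0_w$, which gives (P3). \qed

\section{Proof of Lemma~\ref{lem:retarget}}

All estimates are uniform in $z\in\Omega$, in $\rho\in(0,1]$ and in the
correction $\delta$.

\emph{Step 1: brackets.} For a word $w=w_1\cdots w_l$ and $1\le a\le m$, put
\[
F_{w,a}=[X_{w_l},[\cdots[X_{w_1},X_a]\cdots]],
\]
and let $|w|$ be the number of nonzero letters of $w$. For vector fields $X,Z$
on $\R^n$, direct computation gives
\[
[X_0,(0,X)]=\big(-X,\ DX\,v+2\Gamma(v,X)\big),\qquad
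\big[(0,Z),[X_0,(0,X)]\big]=(0,\sym XZ).
\]
Fields of the form $(X(q),\text{linear in }v)$ are closed under brackets, and
their first components bracket as fields on $\R^n$. Let $X$ have $k$ factors.
If $X\in\mathcal S$, then $(0,X)$ is a bracket of $k$ input fields and $k-1$
drifts. If $X\in\mathcal H$, then $\pm(X(z),0)$ is the value at $(z,0)$ of a
bracket of $k$ input fields and $k$ drifts. By the Jacobi identity, these
brackets are constant linear combinations of the $F_{w,a}$ with $|w|+1=k$ and
$w$ of length less than $2k$.

Consequently, at $(z,0)$, each $x\in\R^{2n}$ is a combination of such $F_{w,a}$
with $|w|+1\le K$. Each $x\in\R^n\times\{0\}$ is a combination of those with
$|w|+1\le d$. In both cases the coefficients are $O(\|x\|)$, since $\Omega$ is
compact.

\emph{Step 2: expansion of the derivative.} Put $\tilde u=u+\delta$. Let
$\Phi_s$ be the flow under the input $\rho\tilde u$, and write
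$\Phi_s^*X=(D\Phi_s)^{-1}X\circ\Phi_s$. By variation of constants, the
derivative of $(z,\delta)\mapsto E(z,\rho(u+\delta))$ in the direction
$(e,\zeta)$ is
\begin{equation}\label{eq:dE}
D\Phi_1(z,0)\big[(e,0)+\mathcal A\zeta\big],\qquad
\mathcal A\zeta=\rho\sum_{a=1}^m\int_0^1\zeta_a(s)(\Phi_s^*X_a)(z,0)\,ds .
\end{equation}
Integrating $\frac{d}{ds}\Phi_s^*X=\Phi_s^*[X_0+\rho\sum_b\tilde u_bX_b,X]$
repeatedly, we obtain
\begin{equation}\label{eq:chen}
\rho(\Phi_s^*X_a)(z,0)=\sum_{\text{length}(w)\le2K}\rho^{|w|+1}
I_w[\tilde u](s)\,F_{w,a}(z,0)+O(\rho^{K+1}).
\end{equation}

To justify the remainder, say that a field has degree $j$ if its two components
are homogeneous polynomials in $v$ of degrees $j$ and $j+1$, where negative
degree means zero. The drift has degree $1$, the input fields have degree $-1$,
and degrees add under brackets. The remainder consists of integrals, with
bounded weights, of $\rho^{|w|+1}(\Phi_{s'}^*F_{w,a})(z,0)$ over words of
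length $2K+1$. Such an $F_{w,a}$ has degree $2K-2|w|$. Along the trajectory,
$v=O(\rho)$ and $(D\Phi_{s'})^{-1}$ is bounded. Each term is thus of order
$\rho^{|w|+1+\max\{0,2K-2|w|\}}$, and this exponent is at least $K+1$.

\emph{Step 3: a right inverse.} Let $\mathcal U$ be the finite-dimensional
space of inputs that vanish on $[0,\lambda]$ and whose components on
$(\lambda,1]$ lie in the span of the functions in (P3). Restrict $\mathcal A$
to $\mathcal U$, with the $L^2$ norm. By (P3) and continuity, there is
$\epsilon\in(0,1]$ such that the matrix
$\big(\int_\lambda^1I_w[\tilde u]I_{w'}[u]\,ds\big)_{w,w'}$ has a bounded
inverse whenever $\|\delta\|_\infty\le\epsilon$. For such $\delta$ and any
array $c=(c_{w,a})$, \eqref{eq:chen} gives $\zeta\in\mathcal U$ with
$\|\zeta\|=O(\|c\|)$ and
\[
\mathcal A\zeta=\sum_{w,a}c_{w,a}\rho^{|w|+1}F_{w,a}(z,0)
+O(\rho^{K+1}\|c\|).
\]

By Step 1, any $x\in\R^{2n}$ is therefore matched, up to an error
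$O(\rho\|x\|)$, by some $\zeta$ of norm $O(\rho^{-K}\|x\|)$. For small $\rho$,
iterating on the error shows that $\mathcal A$ is onto and that its
minimum-norm right inverse satisfies $\|\mathcal A^+\|=O(\rho^{-K})$.
Surjectivity and \eqref{eq:dE} prove (b).

For $x=(e,0)$, Step 1 gives $\zeta$ of norm $O(\rho^{-d}\|e\|)$ with error
$O(\rho^{K+1-d}\|e\|)$. Removing this error with $\mathcal A^+$ costs
$O(\rho^{1-d}\|e\|)$. All norms on $\mathcal U$ are equivalent, so for some
$c_5$,
\begin{equation}\label{eq:inverse}
\|\mathcal A^+(e,0)\|_\infty\le c_5\rho^{-d}\|e\| .
\end{equation}

\emph{Step 4: continuation.} Put $z(\varsigma)=z+\varsigma(z'-z)\in\Omega$ for
$\varsigma\in[0,1]$, and solve in $\mathcal U$
\[
\frac{d\delta}{d\varsigma}=-\mathcal A^+(z'-z,0),\qquad\delta(0)=0,
\]
with $\mathcal A$ evaluated at $(z(\varsigma),\delta(\varsigma))$. The right
side is smooth because $\mathcal A$ is smooth and onto. Take
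$c_0=\epsilon/(2c_5)$. By \eqref{eq:inverse}, the solution exists on $[0,1]$
and satisfies $\|\delta\|_\infty\le\epsilon/2$. By \eqref{eq:dE},
$E(z(\varsigma),\rho(u+\delta(\varsigma)))$ is constant. So $\delta(1)$ proves
(a). \qed

\section{Proofs of Lemmas~\ref{lem:transfer} and \ref{lem:predict}}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Fix $z$. By \eqref{eq:rank} and Lemma~\ref{lem:retarget}(b), an open set is
reachable from $(z,0)$ at time $1$. Some input steers one of its points back to
$(z,0)$, and the flow of that input is a diffeomorphism. Hence a whole
neighborhood of $(z,0)$ is reachable from $(z,0)$ at one time $T_0$.

Given $v$, this neighborhood contains $(z,\epsilon v)$ for all small
$\epsilon>0$. By \eqref{eq:scale}, $(z,v)$ is reachable from $(z,0)$ in time
$\epsilon T_0$. By reversal, every state can be brought to rest arbitrarily
fast. Any motion between two rest states can also be made arbitrarily fast.
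Concatenate the three motions, and wait at rest for the remaining time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:predict}]
The map $(z,\rho)\mapsto Q(z,\rho u)$ is smooth and equals $z$ at $\rho=0$. Its
$\rho$-derivative there is $\sum_aY_a(z)\int_0^1(1-s)u_a(s)\,ds$, which
vanishes by (P2). Thus $\|Q(z,\rho u)-z\|=O(\rho^2)$.

Let $\mathcal T_z$ be the Taylor polynomial of $\nabla f$ at $z$ of degree
$\lceil\alpha\rceil-1$. Its coefficients are bounded for $z\in\Omega$, so each
$\rho$-derivative of $\mathcal T_z(Q(z,\rho u))$ is bounded on
$\Omega\times[0,1]$. Uniformly on this set,
\[
\nabla f\big(Q(z,\rho u)\big)=\mathcal T_z\big(Q(z,\rho u)\big)
+O(\rho^{2\alpha})
=\nabla f(z)+\sum_{j=1}^{p-1}a_j(z)\rho^j+O(\rho^p+\rho^{2\alpha})
\]
for some vectors $a_j(z)$. Replace $\rho$ by $\lambda^{2l}\rho$, multiply by
$b_l$ and sum. By \eqref{eq:weights}, the terms containing $a_j(z)$ cancel.
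\end{proof}

\section{Proofs of Lemmas~\ref{lem:pass}, \ref{lem:cusp} and
\ref{lem:generic}}

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
Put $\nu=\lfloor\log_2n\rfloor+1$. A smooth function $\psi$ of the state
satisfies
\[
\psi(\xi(t'))=\psi(\xi(t))+\int_t^{t'}(X_0\psi+\tau X_1\psi)\,ds .
\]
Apply this $\nu$ times, starting with $\psi=q$. Up to $O((t'-t)^\nu)$, the
displacement $q(t')-q(t)$ is a linear combination of the vectors
$(X_{a_1}\cdots X_{a_l}q)(\xi(t))$ with $1\le l<\nu$ and $a_j\in\{0,1\}$. Since
$X_1q=0$, at most $2^{\nu-1}-1<n$ of them are nonzero. Choose $\ell(\xi(t))$
orthogonal to all of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cusp}]
Reverse time, so that $q(s)$ starts from $(z,0)$ at $s=0$. Throughout, $s>0$ is
small.

Near the regular point $z$, the fields $Y$ and $\sym YY$ are independent.
Otherwise all symmetric products would be multiples of $Y$ there, contrary to
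\eqref{eq:rank}. Complete $P_1=Y$ and $P_2=-\frac12\sym YY$ to a frame by
symmetric products $P_3,\dots,P_n$. Let $\sigma_l$ be the number of factors of
$P_l$. We choose the frame so that $\{P_l:\sigma_l\le k\}$ is a basis of
$\operatorname{span}\mathcal S_k$ for each $k$. Then $\sigma_l\ge3$ for
$l\ge3$, and
\[
\sym{P_i}{P_j}=\sum_lg^l_{ij}P_l,\qquad
g^l_{ij}=0\ \text{ if }\ \sigma_l>\sigma_i+\sigma_j,\qquad g^2_{11}=-2 .
\]
Write $q'=\sum_l\omega_lP_l(q)$. By \eqref{eq:model},
\begin{equation}\label{eq:omega}
\omega_l'=-\tfrac12\sum_{i,j}g^l_{ij}(q)\,\omega_i\omega_j\qquad(l\ge2).
\end{equation}
Define the nondecreasing functions
\[
e(s)=\int_0^s\omega_1^2,\qquad
\varrho(s)=\int_0^s|\omega_1|+\Big(\int_0^se\Big)^{1/2}\le1 .
\]

\emph{Step 1: $\Delta(q(s),z)=O(\varrho(s))$.} We claim that, for all $k\ge2$,
\begin{equation}\label{eq:claim}
|\omega_l|=O\big(e\,\varrho^{\min\{\sigma_l,k\}-2}\big)\qquad(l\ge2).
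\end{equation}
The vector $\bar\omega=(\omega_2,\dots,\omega_n)$ satisfies
$\|\bar\omega(s)\|\le e(s)+O(\int_0^s\|\bar\omega\|)$, because $\omega$ is
bounded. Gronwall's inequality gives the case $k=2$.

Assume \eqref{eq:claim} for $k$, and let $\sigma_l\ge k+1$. Only terms with
$\sigma_i+\sigma_j\ge k+1$ occur in \eqref{eq:omega}. If $i=1$, then
$\sigma_j\ge k$ and
\[
\int_0^s|\omega_1\omega_j|=O\Big(e\varrho^{k-2}\int_0^s|\omega_1|\Big)
=O(e\varrho^{k-1}).
\]
If $i,j\ge2$, then $b=\min\{\sigma_i,k\}+\min\{\sigma_j,k\}$ is at least
$\max\{4,k+1\}$, and
\[
\int_0^s|\omega_i\omega_j|=O\Big(e\varrho^{b-4}\int_0^se\Big)
=O(e\varrho^{k-1}).
\]
This proves the claim. The same bounds applied to $l=2$ give
\begin{equation}\label{eq:sign}
\omega_2=e\,(1+O(\varrho)),\qquad\omega_l=O(e\varrho)\quad(l\ge3).
\end{equation}

Taking $k$ large in \eqref{eq:claim}, we get
$\int_0^s|\omega_l|=O(\varrho^{\sigma_l})$ for $l\ge2$, and this also holds for
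$l=1$. Each $P_l$ is a smooth combination of the $H_j$ with
$\kappa_j\le\sigma_l$. Hence $q'=\sum_ja_jH_j$ with
$\int_0^s|a_j|=O(\varrho(s)^{\kappa_j})$. Reparametrize the path on $[0,s]$ in
proportion to the integral of $1+\sum_j|a_j|/\varrho(s)^{\kappa_j}$. This gives
a path of unit duration with coefficients $O(\varrho(s)^{\kappa_j})$, as
required.

\emph{Step 2: $\varrho(s)=O(\sqrt{r\log(1/r)})$.} Straightening $Y$, choose a
smooth function $\psi$ near $z$ with $Y\psi=0$ and $P_2\psi(z)=1$. By
\eqref{eq:sign}, $\frac{d}{ds}\psi(q(s))\ge e(s)/2$. With $r=\|q(s)-z\|$, it
follows that
\[
\int_0^s(s-s')\,\omega_1(s')^2\,ds'=\int_0^se
\le2\big(\psi(q(s))-\psi(z)\big)=O(r).
\]
Put $\epsilon=\min\{s,r\}$. The Cauchy--Schwarz inequality on $[0,s-\epsilon]$
and the boundedness of $\omega_1$ give
\[
\int_0^s|\omega_1|\le\Big(\int_0^se\Big)^{1/2}
\Big(\log\frac s\epsilon\Big)^{1/2}+O(\epsilon)
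=O\Big(\sqrt{r\log(1/r)}\Big).
\]
The two steps prove the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Put $k=2\lfloor\log_2n\rfloor+2$, so that $2^{k/2}>n$. The $n\times n$ minors
of $\mathcal H_k(0)$ are polynomials in finitely many Taylor coefficients of
$(M,B)$, divided by powers of $\det M(0)$. It therefore suffices to find one
analytic germ for which $\mathcal H_k(0)$ spans $\R^n$.

Consider the free Lie algebra on two generators of weights $1$ and $2$. Let
$a_j$ be the dimension of its part of weight $j$, and put
$A_k=a_1+\dots+a_k$. The Poincar\'e--Birkhoff--Witt theorem gives
$\prod_j(1-x^j)^{a_j}=1-x-x^2$. Taking logarithms shows that
$\sum_{j\mid l}ja_j$ is the $l$th Lucas number. For $k=4,6,\dots,22$ this
yields
\[
A_k=4,\ 8,\ 17,\ 36,\ 79,\ 177,\ 402,\ 928,\ 2170,\ 5125 .
\]
For even $k\ge24$ it yields
$A_k\ge\frac1k\big(\frac{1+\sqrt5}2\big)^k\ge2^{k/2}$. So $A_k\ge2^{k/2}>n$ in
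all cases.

Factor out the parts of weight above $k$. The quotient is nilpotent of
dimension $A_k$. Factor out central lines of the derived algebra, one at a time,
until the dimension is $n$. On the corresponding Lie group, the two generators
give analytic vector fields $Y\ne0$ and $Z$ whose brackets of weight at most $k$
span the tangent space.

Choose local coordinates with $Y=\partial/\partial q_1$. The condition
$\sym YY=Z$ then reads
\[
2\partial_1M_{1l}-\partial_lM_{11}=\textstyle\sum_jM_{lj}Z_j,
\qquad l=1,\dots,n .
\]
Fix the entries $M_{lj}$ with $l,j\ge2$ to be those of the identity, and impose
$M=I$ on $q_1=0$. The Cauchy--Kovalevskaya theorem gives an analytic solution
$M_{11},\dots,M_{1n}$, and the symmetric matrix $M$ is positive definite near
$0$. With $B=MY$, the brackets of $Y$ and $Z$ of weight at most $k$ belong to
$\mathcal H_k$. Hence $\mathcal H_k(0)$ spans $\R^n$.
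\end{proof}

\end{document}
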